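\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\SUP}{\mathbf{SUP}}
\newcommand{\NSUP}{\mathbf{NSUP}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\tick}{\mathit{tick}}

\begin{document}
\title{Sharp Bounds on the Maximal Tolerable Delay in Distributed
Control of Timed Discrete-Event Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Cai, Gan and Wonham call a distributed supervisor of a timed
discrete-event system delay-robust if communication delay leaves its
logical behavior unchanged. For one channel of capacity one, they showed
that the maximal tolerable delay, if finite, is at most $m2^m$ ticks,
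where $m$ is the state size of the system with its channel. In this paper
we replace that bound by $m-4$ for $m\ge5$, show that equality can hold,
and compute the maximal delay in time at most quadratic in $m$. Next, for
a fixed number $k$ of channels of capacity one, we show that the largest
finite maximal delay of one channel, given the bounds of the others, has
order exactly $m^{2^{k-1}}$. Finally, for one channel of unbounded
capacity, the order is exactly quadratic in the state size without the
channel. In that case robustness to arbitrary delay is decidable in
polynomial time, whereas robustness to a given delay bound is
PSPACE-complete. Both the upper and the lower bounds refer to the class of
all local controllers that are control equivalent to the monolithic
supervisor and accept imported events at every state.
\end{abstract}

\section{Introduction}

Supervisor localization \cite{CW10,ZCGWW13} turns a monolithic supervisor
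of a discrete-event system into controllers attached to individual agents.
These controllers reproduce the monolithic behavior provided that they
learn of one another's events at once. A designer who connects them by a
network must therefore know how long a message may take.

Zhang, Cai, Gan and Wonham formalized this question as
\emph{delay-robustness}, first for untimed systems \cite{ZCGW16u} and then
for timed discrete-event systems (TDES) \cite{ZCGW16}. Let $m$ be the state
size of the controlled system together with its channels. For one channel
of capacity one, \cite{ZCGW16} tests robustness to arbitrary delay in time
$O(m^4)$. If the test fails, the maximal delay bound $d_{max}$ is found by
trying $d=1,2,\dots$ in turn, and termination rests on the estimate
\begin{equation}\label{eq:old}
 d_{max}\le m\,2^m
\end{equation}
\cite[Lemma 2 and Proposition 2]{ZCGW16}. Several channels are treated
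greedily, which gives one vector of bounds for each ordering of the
channels. We know of no published improvement of (\ref{eq:old}).

In this paper we determine how large a finite maximal delay can be. Our
starting point is that robustness fails exactly when certain
\emph{critical} transitions or states can be reached, and that these do
not depend on the delay bounds. For finite capacities and a fixed alphabet
they can be found in time $O(m\log m)$. Three results follow.
\begin{enumerate}
\item For one channel of capacity one, (\ref{eq:old}) improves to
$d_{max}\le\max\{m-4,0\}$, with equality possible for every $m\ge5$. For a
fixed alphabet, $d_{max}$ is computed in time $O(m(d_{max}+\log m))$
(Theorem~\ref{thm:one}).
\item For $k$ channels of capacity at most $C<\infty$, a finite maximal
delay of one channel, given the bounds of the others, is less than
$m^{(C+1)^{k-1}}$. For $C=1$ and each fixed $k$ this order is attained.
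For fixed $k$ and $C$, the set of \emph{all} tolerated vectors of bounds
is computed in polynomial time (Theorem~\ref{thm:many}).
\item For one channel of unbounded capacity, a finite $d_{max}$ is less
than $15n^2$, where $n$ is the state size without the channel, and this
order is attained. Robustness to arbitrary delay is decidable in
polynomial time, and robustness to a bound given in unary is
PSPACE-complete (Theorem~\ref{thm:inf}).
\end{enumerate}
We assume only that the local controllers are control equivalent to the
monolithic supervisor and never refuse an imported event. The upper bounds
therefore apply to all localized controllers of \cite{ZCGW16}. The extremal
examples satisfy the same assumptions, but we do not claim that a
particular localization algorithm would output them. Linear growth of
$d_{max}$ already occurs with a two-state localized controller
(Sect.~\ref{sec:case}).

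Among related works, \cite{Tri04,ZC16} address the synthesis of controllers
under delay, whereas here the controllers are given. Moormann et al.\
\cite{Moo23} give sufficient conditions for delay-robustness. Pena et al.\
\cite{Pen14} verify the observer property, one ingredient of robustness, in
quadratic time. Closest in spirit to our criterion are the necessary and
sufficient conditions of Beohar and Cuijpers \cite{BC14} for inserting
buffers into a synchronous design; their setting is untimed. We also borrow
several techniques. Immediate delivery and removal of cycles are used in
the appendices of \cite{ZCGW16}. The induction for several channels follows
the pattern of Rackoff \cite{Rac78}, and thresholds for upper-bound
parameters of timed automata are studied in \cite{BL09}. For unbounded
capacity we use a theorem of Chistikov et al.\ \cite{CCHPW19} and a pumping
method found there and in \cite{DP86}. Storing a tape in timing information
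goes back to \cite{AD94}, and PSPACE-hardness from deadlines alone appears,
for a routing problem, in \cite{HO15}.

Sect.~\ref{sec:pre} fixes the model. Sect.~\ref{sec:rob} gives the
criterion for delay-robustness, and Sect.~\ref{sec:max} the results on
maximal delay. Sect.~\ref{sec:case} works through an example and
Sect.~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Distributed Control of TDES}\label{sec:pre}

\subsection{Preliminaries on TDES}

A TDES \cite{BW94} is a finite deterministic automaton $\G$ with a partial
transition function, whose alphabet $\Sigma$ contains the clock event
$\tick$. Its closed and marked behaviors are $L(\G)$ and $L_m(\G)$. A plant
is specified by an activity graph with time bounds $(l,u)$ on its events.
Once enabled, an event may occur after $l$ ticks, and while it stays
enabled at most $u$ ticks can pass before it occurs. As in \cite{BW94},
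every cycle of a plant contains a $\tick$. A supervisor may disable
\emph{prohibitible} events and may preempt $\tick$ by \emph{forcible}
events.

The monolithic supervisor $\SUP$ marks the supremal controllable
sublanguage of $E\cap L_m(\G)$, where $E$ is the specification. We assume
that this language is nonempty. By construction
$L(\SUP)=\overline{L_m(\SUP)}$, the bar denoting prefix closure.

We write $\|$ for the reachable part of the synchronous product,
$\epsilon$ for the empty string, and $K/s:=\{w\mid sw\in K\}$.

\subsection{Local Controllers}

Let $\G$ be the product of agents $\G_i$, whose alphabets $\Sigma_i$ share
only $\tick$. Let $\SUP_i$ be the product of $\G_i$ with its local
controllers and preemptors. An event of $\SUP_i$ outside $\Sigma_i$ is
\emph{imported} by agent $i$. By a \emph{system} we mean such data with the
following two properties.
\begin{itemize}
\item[(A1)] The product $\|_i\,\SUP_i$ has the same closed and marked
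behaviors as $\SUP$.
\item[(A2)] Each event imported by agent $i$ is defined at every state of
$\SUP_i$.
\end{itemize}
Both hold in \cite{ZCGW16}: (A1) is control equivalence, and (A2) is
ensured by the selfloops added in Footnote~2 of that paper.

\section{A Criterion for Timed Delay-Robustness}\label{sec:rob}

Consider channels $c=1,\dots,k$. Channel $c$ carries an event $\sigma_c$
from its owner to an agent $i_c$ that imports it, the pairs
$(\sigma_c,i_c)$ being distinct. In $\SUP_{i_c}$ we rename $\sigma_c$ to a
new \emph{signal event} $\sigma_c'$. Imported events without a channel
remain instantaneous. Let $\NSUP$ be the product of all the $\SUP_i$ after
renaming, let $\Sigma'$ be its alphabet, and let
$P:\Sigma'^*\to\Sigma^*$ erase the signal events.

Channel $c$ has a capacity $C_c\in\{1,2,\dots,\infty\}$ and a delay bound
$d_c\in\{0,1,\dots,\infty\}$. Its state is the list of the ages of its
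pending messages. The empty list is initial and is the only marked state.
\begin{itemize}
\item Event $\sigma_c$ appends a message of age $0$. It is undefined when
the channel is \emph{full}, that is, holds $C_c$ messages.
\item Event $\sigma_c'$ removes the oldest message. It is undefined when
the channel is empty.
\item Event $\tick$ increases all ages by one. It is undefined when some
age equals $d_c$.
\end{itemize}
If $d_c=\infty$, only the number of messages is recorded. This covers the
models $\mathbf{CH}$, $\mathbf{CH}_d$ and $\mathbf{NCH}$ of \cite{ZCGW16}.
The bound $0$, meaning delivery before the next $\tick$, is admitted for
convenience.

For $\dd=(d_1,\dots,d_k)$, let $\SUP'_\dd$ be the product of $\NSUP$ with
the channels. When every $d_c$ is infinite we write
$\SUP'=(Y,\Sigma',\eta,y_0,Y_m)$. Throughout,
\[
 m:=\text{the state size of }\SUP',\qquad
 n:=\text{the state size of }\NSUP .
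\]
A message \emph{waits} $t$ ticks in a string if $t$ ticks separate its
sending from its delivery, or from the end of the string if it is not
delivered. Thus $L(\SUP'_\dd)$ and $L_m(\SUP'_\dd)$ consist of those
strings of $L(\SUP')$ and $L_m(\SUP')$ in which no message of any channel
$c$ waits more than $d_c$ ticks.

\begin{defn}\label{def:rob}
The vector $\dd$ is \emph{tolerated} if the following conditions hold.

\noindent(i) The channeled behavior is correct and complete:
\begin{gather}
 PL(\SUP'_\dd)=L(\SUP),\qquad PL_m(\SUP'_\dd)=L_m(\SUP),\label{eq:lang}\\
 s\in L(\SUP'_\dd),\ (Ps)w\in L_m(\SUP)\ \Rightarrow\
 (\exists v)\ Pv=w,\ sv\in L_m(\SUP'_\dd).\label{eq:obs}
\end{gather}
(ii) If $s\in L(\SUP'_\dd)$ and $s\sigma_c\in L(\NSUP)$, then channel $c$
is not full after $s$.

\noindent $\SUP$ is \emph{delay-robust} if $(\infty,\dots,\infty)$ is
tolerated.
\end{defn}

For one channel of capacity one, these are Definitions 1 and 2 of
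\cite{ZCGW16}.

Condition (\ref{eq:obs}) quantifies over all future timings of the
deliveries. We shall see that one timing suffices: deliver everything now,
and deliver each later message at once.

A state of $\SUP'$ has the form $y=(z,r_1,\dots,r_k)$, where $z$ is a state
of $\NSUP$ and $r_c$ counts the messages in channel $c$. Call $y$
\emph{idle} if all $r_c$ are zero, and \emph{busy} otherwise. Put
\[
 \phi(y):=(\sigma_1')^{r_1}\cdots(\sigma_k')^{r_k},\qquad
 F(y):=\eta(y,\phi(y)).
\]
By (A2), $F(y)$ is defined, and it is idle. For $e\in\Sigma$, let
$\theta(e)$ be $e$ followed by the signal events of the channels that carry
$e$, in increasing order of index. Extend $\theta$ to strings by
concatenation, and define
\[
 \lambda(y):=\{w\in\Sigma^*\mid \eta(F(y),\theta(w))
 \text{ is defined and lies in }Y_m\}.
\]
From an idle state, $\theta(e)$ acts on the local components exactly as $e$
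does in the delay-free product. Hence (A1) gives
$\lambda(y_0)=L_m(\SUP)$.

\begin{defn}
A transition $y\xrightarrow{e}y'$ of $\SUP'$ is \emph{critical} if
\[
 \lambda(y')=\emptyset\quad\text{or}\quad\lambda(y')\ne\lambda(y)/Pe .
\]
A state $(z,r_1,\dots,r_k)$ is \emph{critical} if, for some $c$, we have
$r_c=C_c$ and $\sigma_c$ is defined at $z$ in $\NSUP$. A \emph{witness} is
a string of $L(\SUP')$ that ends with a critical transition or at a
critical state.
\end{defn}

No delay bound appears in this definition.

\begin{lem}\label{lem:crit}
For any number of channels and any capacities, $\dd$ is tolerated if and
only if $L(\SUP'_\dd)$ contains no witness.
\end{lem}

The proof is in Appendix~\ref{app:crit}. Order vectors componentwise. By
Lemma~\ref{lem:crit}, every vector below a tolerated one is tolerated,
which extends \cite[Lemma~1]{ZCGW16}. Since a witness is a finite string,
every non-tolerated vector lies above a finite non-tolerated one.

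For finite capacities the criterion leads to the following test. Its input
is the pair of transition tables of $\NSUP$ and $\SUP'$.

\noindent\textbf{Algorithm 1}

\noindent 1. Compute $F$. Set $F(y)=y$ if $y$ is idle, and otherwise
$F(y)=F(\eta(y,\sigma'_c))$, where $c$ is the first nonempty channel.

\noindent 2. Form the automaton on the idle states with transitions
$x\xrightarrow{e}F(\eta(x,e))$, $e\in\Sigma$, and with the marking of
$\SUP'$. Complete it by an unmarked dump state, and partition its states
according to the language they accept.

\noindent 3. Label the critical transitions and states.

\noindent 4. Return \emph{true} if there are none, and \emph{false}
otherwise.

Step 1 evaluates each state once. Step 2 takes time $O(|\Sigma|m\log m)$ by
Hopcroft's algorithm \cite{Hop71}. In the resulting partition, $\lambda(y)$
is represented by the class of $F(y)$, the quotient $\lambda(y)/e$ by the
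class of the $e$-successor of $F(y)$, and $\emptyset$ by the class of the
dump state. So Step 3 takes time $O(|\Sigma'|m)$. With Lemma~\ref{lem:crit}
we obtain the following.

\begin{pro}\label{pro:ver}
If all capacities are finite, Algorithm 1 finds all critical transitions
and states, and decides delay-robustness, in time $O(|\Sigma'|m\log m)$.
\end{pro}

\section{Sharp Estimates of the Maximal Delay Bound}\label{sec:max}

When there is only one channel we drop the index $c$. If $\SUP$ is not
delay-robust, we then let $d^*$ be the least non-tolerated bound, which is
finite. The \emph{maximal delay bound} of \cite{ZCGW16} is
$d_{max}=\max\{d^*-1,0\}$.

\subsection{One Channel of Capacity One}

A shortest witness cannot leave the same state twice, and this limits the
waiting time of its messages. An exact count gives the next lemma, proved
in Appendix~\ref{app:one}.

\begin{lem}\label{lem:one}
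Consider one channel of capacity one. If $\SUP$ is not delay-robust, then
$d_{max}\le\max\{m-4,0\}$. For each $m\ge5$, equality holds for some system
with two agents.
\end{lem}

To compute $d_{max}$, write the states of $\SUP'_d$ as pairs $(y,t)$, where
$y\in Y$ and $t\le d$ is the age of the pending message ($t=0$ if $y$ is
idle). Then $\SUP'_d$ is a subautomaton of $\SUP'_{d+1}$. The only
additional transitions leaving its states are ticks at busy pairs $(y,d)$.
One search can therefore serve all values of $d$.

\noindent\textbf{Algorithm 2}

\noindent 1. Run Algorithm 1. If it returns \emph{true}, output $\infty$
and stop. Otherwise set $d=0$ and start a graph search at $(y_0,0)$.

\noindent 2. Continue the search, expanding each pair only once and
postponing the ticks at busy pairs $(y,d)$. As soon as a critical state is
reached or a critical transition is taken, output $\max\{d-1,0\}$ and stop.

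\noindent 3. When the search is exhausted, increase $d$ by one, release the
postponed ticks, and return to Step 2.

If Step 3 is reached with value $d$, exactly the states and transitions of
$\SUP'_d$ have been inspected. By Lemma~\ref{lem:crit} the algorithm stops
at $d=d^*$, having expanded at most $m(d^*+1)$ pairs. Together with
Lemma~\ref{lem:one} and Proposition~\ref{pro:ver}, this proves our first
main result.

\begin{thm}\label{thm:one}
Consider a system with one channel of capacity one that is not
delay-robust. Then
\[
 d_{max}\le\max\{m-4,0\},
\]
and this bound is attained for every $m\ge5$. Algorithm 2 computes
$d_{max}$ in time $O(|\Sigma|\,m\,(d_{max}+\log m))$, hence in time
$O(|\Sigma|m^2)$.
\end{thm}

\subsection{Multiple Channeled Events}

With several channels, removing a cycle from a witness may join two waiting
periods of a channel and so violate its bound. The linear estimate does in
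fact fail: each further channel of capacity one can square it.

\begin{thm}\label{thm:many}
Consider systems with $k$ channels of capacity at most $C<\infty$, and put
$B:=m^{(C+1)^{k-1}}$.
\begin{itemize}
\item[(a)] A vector $\dd$ is tolerated if and only if the vector with
entries $\min\{d_c,B-1\}$ is tolerated. In particular, fix the bounds of
all channels but one. If the tolerated bounds of that channel have a finite
maximum, it is at most $B-2$.
\item[(b)] For fixed $k$ and $C$, the minimal non-tolerated vectors, which
determine all tolerated vectors, can be computed in time polynomial in $m$
and $|\Sigma|$.
\item[(c)] For $C=1$ and fixed $k$, the order $m^{2^{k-1}}$ is optimal.
Namely, there is a constant $\gamma_k$ such that for every $p\ge2$ some
system has $m\le\gamma_kp$ and, for suitable $d_1,\dots,d_{k-1}$, a finite
maximal tolerated $d_k$ of at least $p^{2^{k-1}}-1$.
\end{itemize}
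\end{thm}

The proof is in Appendix~\ref{app:many}. Part (b) removes the dependence on
an ordering of the channels in \cite[Algorithm~5]{ZCGW16}, since it
displays every available trade-off between them.

\subsection{One Channel of Unbounded Capacity}

A channel of finite capacity may block its sender \cite[Remark~1]{ZCGW16}.
Infinite capacity removes this difficulty, but $\SUP'$ may then be
infinite, so bounds in terms of $m$ say nothing. We use $n$ instead.

\begin{thm}\label{thm:inf}
Consider systems with one channel of infinite capacity.
\begin{itemize}
\item[(a)] If $\SUP$ is not delay-robust, then $d_{max}<15n^2$. For every
$p\ge2$ there is a system with $n=O(p)$ and $d_{max}=p(p-1)-1$.
\item[(b)] Given $\NSUP$, delay-robustness can be decided in time
$O(|\Sigma|n^3)$.
\item[(c)] Given $\NSUP$ and a finite $d$ in unary, deciding whether $d$ is
tolerated is PSPACE-complete.
\end{itemize}
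\end{thm}

The proof is in Appendix~\ref{app:inf}. The contrast between (b) and (c)
has a simple cause. Without a delay bound the channel is just a counter.
With a bound, the ages of its messages can store the tape of a Turing
machine.

\section{Case Study: Cancelling a Timed Operation}\label{sec:case}

\subsection{Model and Local Controller}

A sensor $\G_1$ reports once, either a fault $\sigma$ or a normal reading
$\tau$. Both events are uncontrollable with time bounds $(0,0)$, and they
lead to the same state. An actuator $\G_2$ may perform once a prohibitible
operation $\beta$ with time bounds $(D,\infty)$, where $D\ge2$. Its states
are $g_0,\dots,g_D$, which count ticks up to $D$, and a state $g_*$ entered
by $\beta$. All states are marked.

The specification forbids $\beta$ after $\sigma$, and $\SUP$ is the product
of the plant with the two-state automaton expressing this. Grouping the
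states of $\SUP$ according to whether $\sigma$ has occurred localizes it to
a two-state controller for $\beta$. This controller enables $\beta$ until
it receives $\sigma$.

\subsection{Computation of the Maximal Delay}

Send $\sigma$ through a channel of capacity one. Besides its initial state,
$\SUP'$ has three groups of $D+2$ states: those after $\tau$, those with
$\sigma$ pending, and those after $\sigma'$. Hence $m=3D+7$.

No state is critical, because $\sigma$ occurs only once. The transitions
out of the initial state and within the first group agree with the
delay-free behavior and are not critical. On the other two groups
$\lambda=\tick^*$. The only critical transition is therefore $\beta$ at the
busy state with component $g_D$. Algorithm 2 first takes it at $d=D$, so
\[
 d_{max}=D-1=(m-10)/3 .
\]
The linear order in Theorem~\ref{thm:one} is thus needed even for two-state
localized controllers.

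\section{Conclusions}\label{sec:con}

We have reduced timed delay-robustness to the reachability of critical
transitions and states that do not depend on the delay bounds. Over systems
satisfying (A1) and (A2), the largest finite maximal delay is $m-4$ for one
channel of capacity one and $m\ge5$. It has order $m^{2^{k-1}}$ for a fixed
number $k$ of such channels, and order $n^2$ for one channel of infinite
capacity. We have not determined whether the exponent in
Theorem~\ref{thm:many}(a) is optimal when $C,k\ge2$, and we give no bound
for several channels of infinite capacity.

\appendices

\section{Proof of Lemma~\ref{lem:crit}}\label{app:crit}

Condition (ii) of Definition~\ref{def:rob} says exactly that no string of
$L(\SUP'_\dd)$ ends at a critical state. Write $y_s:=\eta(y_0,s)$ and
consider the statement
\begin{equation}\label{eq:inv}
 \lambda(y_s)=L_m(\SUP)/Ps\ne\emptyset
 \quad\text{for all }s\in L(\SUP'_\dd).
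\end{equation}
The relation in (\ref{eq:inv}) holds for $s=\epsilon$. If it holds for $s$,
then it holds for $se$ exactly when the transition
$y_s\xrightarrow{e}y_{se}$ is not critical. So (\ref{eq:inv}) holds if and
only if no string of $L(\SUP'_\dd)$ ends with a critical transition. It
remains to show that (\ref{eq:inv}) is equivalent to condition (i).

In a continuation $\phi(y_s)\theta(w)$ of $s$, no $\tick$ occurs while a
message is pending. Hence, for $s\in L(\SUP'_\dd)$,
\begin{equation}\label{eq:key}
 s\,\phi(y_s)\,\theta(w)\in L_m(\SUP'_\dd)\iff w\in\lambda(y_s).
\end{equation}

(1) Assume (\ref{eq:inv}). Then (\ref{eq:key}) gives (\ref{eq:obs}) with
$v=\phi(y_s)\theta(w)$. Taking $s=\epsilon$ gives
$L_m(\SUP)\subseteq PL_m(\SUP'_\dd)$, and passing to prefixes gives
$L(\SUP)\subseteq PL(\SUP'_\dd)$.

For the reverse inclusions let $s\in L(\SUP'_\dd)$. Since
$L_m(\SUP)/Ps\neq\emptyset$, we have $Ps\in L(\SUP)$. If $s$ is marked,
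then $y_s$ is idle and marked. So $\epsilon\in\lambda(y_s)$, and
$Ps\in L_m(\SUP)$.

(2) Assume (i), and let $s\in L(\SUP'_\dd)$. By (\ref{eq:lang}) and
nonblocking of $\SUP$, the language $L_m(\SUP)/Ps$ is nonempty. By
(\ref{eq:lang}) and (\ref{eq:key}), it contains $\lambda(y_s)$. For the
reverse inclusion we prove the following claim by induction on $|w|$.

\emph{If $u\in L(\SUP'_\dd)$ ends at an idle state and
$(Pu)w\in L_m(\SUP)$, then $u\theta(w)\in L_m(\SUP'_\dd)$.}

By (\ref{eq:obs}) there is $v$ with $Pv=w$ and $uv\in L_m(\SUP'_\dd)$. The
channels are empty after $u$, so $v$ cannot begin with a signal event. If
$w=\epsilon$, this forces $v=\epsilon$, as required. If $w=ew'$, it forces
$v$ to begin with $e$. Then $ue\in L(\SUP'_\dd)$, and by (A2) also
$u\theta(e)\in L(\SUP'_\dd)$. This string ends at an idle state, so the
induction hypothesis applies to $u\theta(e)$ and $w'$. The claim follows.

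Taking $u=s\phi(y_s)$ and using (\ref{eq:key}), we get
$L_m(\SUP)/Ps\subseteq\lambda(y_s)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

We shall repeatedly use the following fact.
\begin{itemize}
\item[(S)] The proper prefixes of a shortest witness in $L(\SUP'_\dd)$ lead
to distinct states of $\SUP'_\dd$.
\end{itemize}
Indeed, otherwise a cycle could be deleted without changing the last
transition or the last state.

(1) \emph{Upper bound.} We may assume $d_{max}\ge1$, so that
$d^*=d_{max}+1\ge2$. Let $\SUP'$ have $m_0$ idle and $m_1$ busy states, and
let $s$ be a shortest witness in $L(\SUP')$. No proper prefix of $s$ is a
witness. Since $d^*-1$ is tolerated, some message waits $t\ge d^*$ ticks in
$s$. By (S), these $t$ ticks leave distinct busy states, and none of those
states is critical. Thus $t\le m_1$. If $m_0\ge3$, then
$d_{max}\le m_1-1\le m-4$.

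Suppose $m_0\le2$, and let $x$ be the idle state at which the message is
sent. The event $\sigma'$ changes only the receiver's component of $\NSUP$,
and that component does not take part in $\sigma$. Hence a busy state $y$
is critical if and only if $\sigma$ is defined at $F(y)$. As $\sigma$ is
defined at $x$, each noncritical busy state $y$ has $F(y)\ne x$. Such
states exist. So $m_0=2$, and all noncritical busy states have the same
value of $F$ and hence of $\lambda$.

Assume $t=m_1$. Then every busy state is left by one of the $t$ ticks. So
no busy state is critical, and $\lambda$ is constant on the busy states.
The first of the $t\ge2$ ticks is not critical, and therefore no tick
between busy states is critical. The last of the $t$ ticks enters a busy
state that has already been visited, so by (S) it ends $s$. Then $s$ is not
a witness, a contradiction. Hence $t\le m_1-1=m-3$ and $d_{max}\le m-4$.

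(2) \emph{Equality.} Let $D=m-3\ge2$. Agent $\G_1$ executes once an
uncontrollable event $\sigma$ with time bounds $(0,0)$. Its transitions are
$q_0\xrightarrow{\sigma}q_1$ and a $\tick$ selfloop at $q_1$. Agent $\G_2$
may execute once a prohibitible event $\alpha$ with time bounds
$(0,\infty)$. All plant states are marked. The specification
$\sigma\,\tick^+$ is controllable, since it only requires disabling
$\alpha$. It therefore equals $L_m(\SUP)$.

The local controller for $\alpha$ has alphabet $\{\alpha,\sigma,\tick\}$
and states $x_0,\dots,x_{D-1},u,v$. State $x_0$ is initial and only $v$ is
marked. The event $\alpha$ is nowhere defined, and the transitions are
\begin{gather*}
 x_j\xrightarrow{\tick}x_{(j+1)\bmod D},\qquad
 u\xrightarrow{\tick}v,\qquad v\xrightarrow{\tick}v,\\
 x_0\xrightarrow{\sigma}u,\qquad x_j\xrightarrow{\sigma}v\ \ (j\ne0),\qquad
 u\xrightarrow{\sigma}u,\qquad v\xrightarrow{\sigma}v .
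\end{gather*}
Without delay, $\sigma$ is received at $x_0$, so (A1) holds. Property (A2)
holds by inspection.

Agent $\G_2$ never changes state, and we omit it. The idle states of
$\SUP'$ are $(q_0,x_0)$, $(q_1,u)$ and $(q_1,v)$. The busy states are the
$(q_1,x_j)$. This makes $D+3=m$ states, none of them critical. At the busy
state $(q_1,x_j)$, the language $\lambda$ is $\tick^+$ for $j=0$ and
$\tick^*$ otherwise. The only critical transition is thus the tick from
$(q_1,x_{D-1})$ to $(q_1,x_0)$. It is first taken as the $D$th tick of the
waiting period. So $d^*=D$ and $d_{max}=m-4$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:many}}\label{app:many}

The remaining lower bounds use one construction, which we give first. Let
\[
 \Delta:=\{\tick\}\cup\{a_c,\sigma'_c\mid 1\le c\le k\}.
\]
Call $u\in\Delta^*$ a \emph{$\dd$-schedule} if
\begin{itemize}
\item the channels, with bounds $\dd$, can execute $u$ when each $a_c$ is
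read as $\sigma_c$; and
\item for each $c$, a $\tick$ precedes the first $a_c$, and a $\tick$
separates any two occurrences of $a_c$.
\end{itemize}
Prefixes of $\dd$-schedules are $\dd$-schedules.

\begin{lem}\label{lem:mon}
Let the capacities be all $1$ or all $\infty$. Suppose that
$R\subseteq\Delta^*$ contains no $\mathbf 0$-schedule, and that a complete
deterministic automaton $\M$ with $\mu$ states accepts $R\Delta^*$. Then
there is a system with $n\le2\cdot24^k\mu$ in which $\dd$ is tolerated if
and only if $R$ contains no $\dd$-schedule. For fixed $k$ it can be built
from $\M$ in polynomial time.
\end{lem}

\noindent\emph{Proof.} Sender $\G_c$ alternates a prohibitible event $a_c$,
with time bounds $(1,\infty)$, and an uncontrollable event $\sigma_c$, with
time bounds $(0,0)$. Its transitions are
\[
 q_0\xrightarrow{\tick}q_1,\quad q_1\xrightarrow{\tick}q_1,\quad
 q_1\xrightarrow{a_c}q_2,\quad q_2\xrightarrow{\sigma_c}q_0 .
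\]
The receiver $\G_0$ has one activity, with a prohibitible selfloop $\alpha$
whose time bounds are $(1,\infty)$. The specification forbids $\alpha$. The
local controller for $\alpha$ is $\M$, with $\sigma_c'$ written as
$\sigma_c$ and with $\alpha$ selflooped at its accepting states only. Only
the $\sigma_c$ are channeled. For infinite capacities the $a_c$ are never
disabled.

For capacity one we add acknowledgements. The receiver gets further
prohibitible selfloops $b_c$ with time bounds $(1,\infty)$, and the
specification also requires $a_c,\sigma_c,b_c$ to occur cyclically in this
order. The controllers for $a_c$ and for $b_c$ are, respectively,
\[
 0\xrightarrow{a_c}1\xrightarrow{b_c}0\qquad\text{and}\qquad
 0\xrightarrow{\sigma_c}1\xrightarrow{b_c}0,
\]
with the imported event selflooped where it is undefined. Along any string
of the channeled system, the numbers of occurrences then satisfy
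\begin{equation}\label{eq:cyc}
 \#b_c\le\#\sigma'_c\le\#\sigma_c\le\#a_c\le\#b_c+1 .
\end{equation}

In both cases all states of plants and controllers are marked. The product
has at most $3^k\,2^{k+1}\,4^k\mu$ states, and (A2) holds. The
specification $E$ is prefix-closed and restricts only prohibitible events
of the plant, so $L(\SUP)=L_m(\SUP)=E\cap L(\G)$. Without delay $\M$ reads
only $\mathbf 0$-schedules and never enables $\alpha$. This gives (A1).

Suppose that $u\in R$ is a $\dd$-schedule. Replace every $a_c$ by
$a_c\sigma_c$. For capacity one, also insert $b_c$ just before every $a_c$
except the first. The conditions on a schedule ensure that the resulting
string $s$ lies in $L(\SUP'_\dd)$. It drives $\M$ to an accepting state. It
also contains a $\tick$, since $u$ is not a $\mathbf 0$-schedule. Hence
$s\alpha\in L(\SUP'_\dd)$, which violates (\ref{eq:lang}).

Suppose that $R$ contains no $\dd$-schedule, and let $s\in L(\SUP'_\dd)$.
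No $\tick$ separates $a_c$ from the following $\sigma_c$. Using also
(\ref{eq:cyc}) for capacity one, we see that the projection of $s$ onto
$\Delta$ is a $\dd$-schedule. So $\alpha$ never occurs, and
$Ps\in L_m(\SUP)$. Condition (ii) is vacuous for infinite capacities and
follows from (\ref{eq:cyc}) for capacity one.

Moreover, each component of $\NSUP$ other than $\M$ reads the same sequence
of events in $s\phi(y_s)$ as in $\theta(Ps)$. For the controller of $b_c$
this holds because $\sigma_c'$ and $b_c$ alternate in both strings. The
automaton $\M$ blocks only $\alpha$. Thus $(Ps)w\in L_m(\SUP)$ implies
$s\phi(y_s)\theta(w)\in L_m(\SUP'_\dd)$. This proves (\ref{eq:obs}) and,
with $s=\epsilon$, the remaining inclusions of (\ref{eq:lang}).
\hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:many}(a).} Every non-tolerated
vector lies above a finite minimal non-tolerated vector $\mathbf v$. It
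suffices to show that all entries of $\mathbf v$ are less than $B$.

By Definition~\ref{def:rob}, tolerance does not depend on how the channels
are numbered, so assume $v_1\le\dots\le v_k$. Put $B_1:=m$ and
$B_{h+1}:=B_h(v_h+1)^C$. Fix $h$ and let
\[
 \mathbf u:=(v_1,\dots,v_{h-1},\infty,\dots,\infty)\ge\mathbf v .
\]
A state of $\SUP'_{\mathbf u}$ is a state of $\SUP'$ together with the ages
of at most $C$ messages in each of the first $h-1$ channels. There are at
most $B_h$ such states. By Lemma~\ref{lem:crit} and (S),
$L(\SUP'_{\mathbf u})$ contains a witness of length at most $B_h$. No
message waits more than $B_h-1$ ticks in it, so
\[
 (v_1,\dots,v_{h-1},B_h-1,\dots,B_h-1)
\]
is not tolerated. If $v_h\ge B_h$, this contradicts the minimality of
$\mathbf v$. Hence $v_h+1\le B_h$ and $B_{h+1}\le B_h^{C+1}$. It follows
that $v_k<B_k\le B$.

\medskip
\noindent\emph{Proof of (b).} Run Algorithm 1. For each of the $B^k$
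vectors $\dd\in\{0,\dots,B-1\}^k$, search $\SUP'_\dd$ for a witness. Each
of these automata has at most $mB^{Ck}$ states. By the proof of (a), all
minimal non-tolerated vectors are among those tested.

\medskip
\noindent\emph{Proof of (c).} Put $T_1:=p$ and $W_1:=\{\tick^p\}$. For
$1\le h<k$ define
\begin{gather*}
 d_h:=T_h+1,\qquad T_{h+1}:=T_h(T_h+1),\\
 \widetilde W_h:=\{u\,\sigma'_h a_h\,v\mid uv\in W_h,\ u\ne\epsilon,\
 v\ne\epsilon\},\qquad
 W_{h+1}:=a_h\,W_h\,\widetilde W_h^{\,*}\,W_h\,\sigma'_h .
\end{gather*}
A word of $W_h$ uses only the channels $c<h$, respects capacity one, and
leaves the channels empty. Call it \emph{timely} if, for each $c<h$, its
messages in channel $c$ wait at most $d_c$ ticks.

(1) \emph{Every timely word of $W_h$ has at least $T_h$ ticks.} This is
clear for $h=1$. Take a timely word of $W_{h+1}$ with $r$ factors from
$\widetilde W_h$. Deleting the letters of channel $h$ leaves $r+2$ timely
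words of $W_h$, so by induction there are at least $(r+2)T_h$ ticks. Each
tick lies in the waiting period of one of the $r+1$ messages of channel
$h$. Therefore
\[
 (r+2)T_h\le(r+1)(T_h+1),
\]
that is, $r+1\ge T_h$. So there are at least $(T_h+1)T_h=T_{h+1}$ ticks.

(2) \emph{Some $w_h\in W_h$ has exactly $T_h$ ticks, and each of its
messages in a channel $c<h$ waits exactly $d_c$ ticks.} Take
$w_1=\tick^p$. Let $w_h^{(j)}$ be $w_h$ with $\sigma_h'a_h$ inserted just
after the $j$th tick, and put
\[
 w_{h+1}:=a_h\,w_h\,w_h^{(1)}w_h^{(2)}\cdots w_h^{(T_h-1)}\,w_h\,\sigma'_h .
\]
This word has $(T_h+1)T_h$ ticks. Every message of channel $h$ waits
$T_h+1$ ticks, and the other waiting times are those of $w_h$.

(3) \emph{$W_h$ is accepted by a partial deterministic automaton $\M_h$
with $O(4^hp)$ states.} We maintain that no transition enters the initial
state, and that there is one accepting state, which no transition leaves.
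Call the other states inner. For $\M_1$ take a path.

For $\M_{h+1}$ take three copies I, II, III of $\M_h$. Identify the
accepting states of I and III with the initial state of II. From each inner
state of II add a path labeled $\sigma'_ha_h$, through a new state, to the
corresponding state of III. Add a new initial state with an
$a_h$-transition to the initial state of I. Finally, add a
$\sigma_h'$-transition from the accepting state of II to a new state, which
becomes the only accepting state. The result accepts $W_{h+1}$ and has at
most $4|\M_h|+2$ states, where $|\M_h|$ is the state size of $\M_h$.

Now let $R:=\tick\;a_k\,W_k$. In a word of $R$, the message of channel $k$
waits through all ticks of the factor from $W_k$. So $R$ contains no
$\mathbf 0$-schedule. By (1), it contains a
$(d_1,\dots,d_{k-1},d)$-schedule only if $d\ge T_k$. Conversely, for
$d\ge T_k$ the word $\tick\,a_kw_k$ is such a schedule by (2). Here
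successive letters $a_c$ are separated by a tick because every message
waits at least one tick.

Lemma~\ref{lem:mon} and (3) give a system with $m\le2^kn\le\gamma_kp$. Its
largest tolerated $d_k$ is $T_k-1\ge p^{2^{k-1}}-1$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:inf}}\label{app:inf}

Here the states of $\SUP'$ are pairs $(z,r)$, and none is critical. The
definitions of $\eta$, $F$, $\lambda$ and critical transitions extend to
all pairs of a state $z$ of $\NSUP$ and an integer $r\ge0$, whether
reachable or not. The \emph{weight} of a string is $\#\sigma-\#\sigma'$. We
use two published results.
\begin{itemize}
\item \cite[Theorem 2.2]{CCHPW19}: Consider a one-counter system with $n$
control states, whose nonnegative counter changes by at most one per step.
If $(z',r')$ is reachable from $(z,r)$, then it is reachable by a path of
length at most $14n^2+n\max\{r,r'\}$.
\item \cite{FW65}: Two sequences with periods $\pi_1$ and $\pi_2$ that
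agree on $\pi_1+\pi_2-\gcd(\pi_1,\pi_2)$ consecutive terms are equal.
\end{itemize}

\begin{lem}\label{lem:short}
For one channel of infinite capacity, if there is a witness, then there is
one of length at most $15n^2$.
\end{lem}

\noindent\emph{Proof.} Let $se$ be a shortest witness, with $e\in\Sigma'$,
and let $s$ lead to $(z,r)$. If $r<n$, the first result above replaces $s$
by a string of length at most $15n^2-n$, and we are done. Assume $r\ge n$.

(1) \emph{Criticality is eventually periodic.} Since $s$ is not a witness,
$\lambda(z,r)\ne\emptyset$. A $\sigma'$-transition preserves $\lambda$, so
$e\ne\sigma'$. Thus $e$ is defined at $(z,x)$ for all $x\ge0$. Put
\[
 f_1(x):=\lambda(z,x)/e,\qquad f_2(x):=\lambda\bigl(\eta((z,x),e)\bigr),
\]
except that an empty value of $f_2$ is replaced by a new symbol $\bot$. The
$e$-transition at $(z,x)$ is critical exactly when $f_1(x)\ne f_2(x)$.

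The values $f_1(x)$ and $f_2(x)$ depend only on the states of $\NSUP$
reached from $z$ by $(\sigma')^x$ and by $\theta(e)(\sigma')^x$,
respectively. Hence, on $x\ge n$, the two functions have periods
$\pi_1,\pi_2\le n$.

(2) \emph{A short cycle of positive weight.} Let $(z_i,r_i)$ be the state
after $i$ events of $s$. These states are distinct by (S). Let $t$ be least
such that $z_{t'}=z_t$ and $r_{t'}<r_t$ for some $t'<t$. Among the first
visits to the counter values $0,1,\dots,n$, two have the same state of
$\NSUP$. So $t$ exists, $r_i<n$ for all $i<t$, and therefore $t\le n^2$.

Build a string $\gamma$ as follows, starting from position $i=t'$. Jump to
the last position $i'\le t-1$ with $z_{i'}=z_i$, copy the next event of
$s$, and continue from $i'+1$. Stop on reaching $t$. The copied events
leave distinct states of $\NSUP$, so $|\gamma|\le n$. By minimality of $t$,
each skipped factor has weight at most $0$. So $\gamma$ can be executed
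from $(z_{t'},r_{t'})$, returns to $z_{t'}$, and has a weight $g$ with
$1\le g\le n$.

(3) \emph{Pumping.} Let $\rho_1$ be the prefix of $s$ of length $t'$. Let
$\rho_2$ be a shortest string that leads from $z_{t'}$ to $z$ in $\NSUP$
and has weight congruent to $r-r_{t'}$ modulo $g$. The rest of $s$ has
these two properties, so $\rho_2$ exists. It repeats no pair of a state and
a weight modulo $g$, so $|\rho_2|<ng$.

For $\ell\ge2n$, the string $s_\ell:=\rho_1\gamma^\ell\rho_2$ therefore
lies in $L(\SUP')$. It leads to a state $(z,x_\ell)$ with
\[
 x_\ell\ge n,\qquad x_\ell\equiv r\pmod g,\qquad x_{\ell+1}=x_\ell+g .
\]
Some $x_\ell$ exceeds $r$ by a multiple of $g\pi_1\pi_2$, and
$f_1(r)\ne f_2(r)$. So the sequences $(f_1(x_\ell))_{\ell\ge2n}$ and
$(f_2(x_\ell))_{\ell\ge2n}$ are different. They have periods $\pi_1$ and
$\pi_2$, so by the second result above they differ at some $\ell<4n$. For
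this $\ell$, the string $s_\ell e$ is a witness of length at most
$n^2+4n^2+n^2$. \hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:inf}(a).} The upper bound follows
from Lemmas~\ref{lem:crit} and~\ref{lem:short}. For the lower bound take
$R:=(\tick^p\,a)^+(\sigma')^p$. The language $R\Delta^*$ has a
deterministic automaton with $O(p)$ states. A schedule in $R$ contains at
least $p$ letters $a$, so its first message waits at least $p(p-1)$ ticks.
The word with exactly $p$ letters $a$ is a $p(p-1)$-schedule.
Lemma~\ref{lem:mon} gives a system with $n=O(p)$ and $d^*=p(p-1)$.

\medskip
\noindent\emph{Proof of (b).} Carry out Step 2 of Algorithm 1 on all $n$
pairs $(z,0)$, and tabulate $F(z,r)$ for $r\le15n^2$ as in Step 1. Each
transition among these $O(n^3)$ pairs can then be tested for criticality in
constant time. By Lemma~\ref{lem:short}, a search from $y_0$ within these
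pairs finds a witness if there is one.

\medskip
\noindent\emph{Proof of (c).} \emph{Membership.} A string of $\NSUP$
without ticks, starting at any state, contains $\sigma$ at most $n$ times.
Otherwise the sender would have a cycle without a tick. So at most $n(d+1)$
messages are pending in $\SUP'_d$. Its states have polynomial descriptions,
and criticality can be tested in polynomial time as in (b). A witness can
thus be guessed event by event in polynomial space. Savitch's theorem and
closure under complement give membership in PSPACE.

\emph{Hardness.} Fix a deterministic one-tape Turing machine that decides a
PSPACE-complete language within the cells of its input. Such a machine
exists by padding. On a given input, encode its configurations as words in
$\{1,\dots,\kappa\}^\ell$, where $\kappa$ is constant and $\ell$ is linear
in the input length. Each letter of the next configuration is given by a
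fixed local rule applied to the letter in that position and its neighbors.
Halting configurations repeat. Put $d:=\ell\kappa$.

In a word over $\{\tick,a,\sigma'\}$, the \emph{time} of a letter $a$ or
$\sigma'$ is the number of ticks before it. \emph{Frame} $f\ge0$ consists
of the times $f\kappa+1,\dots,f\kappa+\kappa$, and a letter at time
$f\kappa+x$ in this frame has \emph{value} $x$. \emph{Round} $j\ge0$
consists of the frames $j\ell,\dots,j\ell+\ell-1$.

Let $R$ consist of the words that begin with a tick, end with tick number
$(J+1)d+1$ for some $J\ge1$, and satisfy the following conditions in rounds
$0,\dots,J$.
\begin{enumerate}
\item Every frame contains exactly one $a$. The frames of round $0$ contain
no $\sigma'$, and every later frame contains exactly one. Write $x^j$ for
the word of values of the letters $a$ in round $j$, and $\hat x^j$ for that
of the letters $\sigma'$ in round $j+1$.
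\item $x^0$ is the initial configuration, and $x^J$ contains the accepting
state.
\item For $j<J$, the word $x^{j+1}$ results from $\hat x^j$ by the local
rule.
\item For $j<J$, the letters of $\hat x^j$ and those of $x^j$ have the same
sum.
\end{enumerate}
The two words in condition 3 are read in the same round, frame by frame. A
deterministic automaton for $R\Delta^*$ therefore needs only the time
modulo $d$, three sums bounded by $d$, and a bounded number of flags and
recent values. It has $O(d^4)$ states and can be built in polynomial time.
By condition 1, $R$ contains no $0$-schedule.

Consider a $d$-schedule in $R$. A message sent with value $x$ in a frame
$f<J\ell$ is delivered in frame $f+\ell$, with some value $\hat x$. It
waits $d+\hat x-x$ ticks, so $\hat x\le x$. Condition 4 now forces
$\hat x^j=x^j$ for all $j<J$. By conditions 2 and 3, the words
$x^0,\dots,x^J$ form an accepting computation.

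Conversely, an accepting computation gives a word of $R$ with
$\hat x^j=x^j$. Its delivered messages wait exactly $d$ ticks, and those of
the last round wait at most $d$ ticks. So it is a $d$-schedule.

In the system given by Lemma~\ref{lem:mon}, the bound $d$ is therefore
tolerated exactly when the machine rejects. Since PSPACE is closed under
complement, the problem is PSPACE-hard. \hfill$\blacksquare$

\end{document}
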